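# The Margin Found by Re-solving Subgames with CFR+

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-solving refines a strategy in a subgame of a two-player zero-sum game by solving a gadget that the opponent may decline to enter. Every refinement with non-negative subgame margin is optimal in this gadget, so the solver alone decides which one is played. Experiments with CFR+ have given margins that are positive on average but far from optimal. We ask what CFR+, with alternating, exact and unsampled updates, actually converges to.

Suppose that some refinement has a positive margin. We prove that CFR+ then stops: after finitely many iterations the opponent never enters, and the current strategy is fixed at an exactly safe refinement. Its margin can be any fraction of the optimum, including zero. The outcome changes if the regrets at the opponent's entry decisions are clamped at a positive floor, however small. The reach-weighted margins of the average strategy then converge to the unique safe vector that maximizes the sum of their square roots. With a slowly growing floor, this holds in every subgame, with no assumption on the margin. The limit is Pareto optimal and strictly improves every root information set that any safe refinement improves. For $n$ equally likely root information sets, utilities in $[0,1]$ and optimal margin $\mu$, its margin is at least $\mu^2/n^2$, which is tight up to a constant factor.

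## Introduction

Strong agents for large imperfect information games do not rely on a precomputed strategy alone. When play reaches a subgame, they compute a new strategy for it. This must be done with care, because the opponent can respond by changing the situations in which he enters the subgame.

The standard protection is the re-solving gadget (Burch, Johanson, and Bowling 2014). At each of his information sets at the root of the subgame, the opponent may either follow into the subgame or terminate and collect his best response value against the original strategy. Moravčík et al. (2016) measured a refinement by its subgame margin, the smallest decrease among these values. They pointed out that re-solving is only a feasibility problem, which the original strategy already solves, and they built a second gadget that maximizes the margin.

Their experiments leave something unexplained. On poker endgames, re-solving with CFR+ gave an average margin of 8.79 chips, while the optimum was 101.49. The gadget is indifferent between all non-negative margins, so the first number is a property of the solver. **Which refinement does CFR+ select, and what margin does it have?**

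In this paper, we answer the question for plain CFR+ when a positive margin is attainable, and for CFR+ with a floor under the regrets of the follow/terminate decisions.

We first show that the optimal margin $\mu$ plays the role of the margin in the perceptron algorithm. If $\mu>0$, the opponent's probability of following, summed over all iterations of plain CFR+, is $O(1/\mu^2)$. The bound depends on the size of our own decision tree but not on the opponent's. We use it to prove that the current strategy becomes constant, and exactly safe, after finitely many iterations. No positive fraction of $\mu$ is guaranteed.

We then show that a floor gives re-solving an objective: the sum of the square roots of the reach-weighted margins. A constant floor suffices if $\mu>0$, and its size does not affect the limit. A floor growing like $t^\gamma$, with $0<\gamma<1$, works in every subgame. This includes subgames with $\mu=0$, where max-margin refinement is free to return the original strategy.

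Finally, we give three examples that mark the limits of these results.

## Previous Work

The guarantees for re-solving and its successors (Burch, Johanson, and Bowling 2014; Moravčík et al. 2016; Brown and Sandholm 2017) apply to arbitrary solutions of a gadget. Combined with the analysis of CFR+ (Tammelin et al. 2015; Burch, Moravčík, and Schmid 2019), they show that the average re-solved strategy has margin at least $-O(T^{-1/2})$ after $T$ iterations. They do not identify a limit.

The closest work is by Kubíček, Lisý, and Sandholm (2026). They show that equilibria of the same gadget can differ greatly in the full game. To select among them, they impose small lower bounds on the opponent's entry *probabilities*, proportional to a chosen prior. We leave the gadget unperturbed and determine what the dynamics select. The dependence of the selected equilibrium on the solver is also studied, for zero-sum games in general, by Leal (2026).

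The current strategy of CFR+ has no general convergence guarantee. Cai et al. (2025) give numerical evidence that it fails to converge in a $3\times3$ game. They prove convergence of simultaneous regret matching+ in matrix games with a strict equilibrium. Other positive results regularize the game (Meng et al. 2023) or change the update rule (Cai et al. 2025; Li and Huang 2026). None of these covers our setting. In particular, a gadget with $\mu>0$ has no strict equilibrium, because all our strategies tie once the opponent terminates.

We use several known ideas. A regret matching+ update never hurts against a fixed opponent (Burch, Moravčík, and Schmid 2019). The norm of the regret vector is monotone (Anagnostides et al. 2025), and its growth is controlled by the one-step gains, hence by the variation of the payoffs (Dewasurendra and Jayawardhana 2026). Theorem 1 follows the pattern of Novikoff (1962). Theorem 2 is reminiscent of the finite termination of the reflection method (Motzkin and Schoenberg 1954). Its proof uses a nonlinear analogue of the energy conserved by alternating gradient descent-ascent (Bailey, Gidel, and Piliouras 2020).

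## Background and Notation

We consider a finite two-player zero-sum game with perfect recall. We refine the strategy of player $p_1$ in a subgame, in the sense of Burch, Johanson, and Bowling (2014). The utilities $u_2$ of the opponent $p_2$ in the subgame are scaled to $[0,1]$.

The letter $I$ ranges over the $n$ augmented information sets of $p_2$ at the root of the subgame, which we call **root sets**. Let $p_I$ be the probability with which chance and $p_1$ lead to $I$, normalized so that $\sum_I p_I=1$. Root sets with $p_I=0$ are discarded. The letter $J$ ranges over the $N\ge1$ information sets of $p_1$ in the subgame, each with at most $A$ actions. The letter $K$ denotes an information set of either player, and $\|\cdot\|$ is the Euclidean norm.

Let $c_I$ be the counterfactual best response value of $p_2$ at $I$ against the original strategy. For subgame strategies $x$ of $p_1$ and $y$ of $p_2$, put

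$$M_I(x,y)=p_I\big(c_I-\mathbb E[u_2\mid I,x,y]\big),\qquad M_I(x)=\min_y M_I(x,y),\qquad m_I(x)=M_I(x)/p_I .$$

Thus $m_I(x)$ is the decrease in the opponent's value at $I$, and $M_I(x)$ is its reach-weighted form. Both are concave and Lipschitz in the realization plan (sequence form) of $x$. We write $M(x)$ for the vector of all $M_I(x)$.

**Definition 1** (Moravčík et al. 2016). *The **subgame margin** of $x$ is $\min_I m_I(x)$.*

We call $x$ **safe** if its margin is non-negative. A safe refinement does not increase exploitability in the full game (Moravčík et al. 2016, Theorem 1). The **optimal margin** is $\mu=\max_x\min_I m_I(x)$. The original strategy has $M(x)=0$, so $0\le\mu\le1$.

### The Re-solving Gadget

Chance selects a root history in proportion to its reach probability under chance and $p_1$. Player $p_2$ observes $I$ and either follows into the subgame or terminates with utility $c_I$. We write his strategy as $z=(q,y)$, where $q_I$ is the probability of following at $I$. His information sets after following are **inner sets**.

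Subtracting $c_I$ from all his utilities below $I$ changes no regret. After this shift, the utility of $p_1$ is

$$U(x,z)=\sum_I q_I\,M_I(x,y)\in[-1,1].$$

The gadget has value zero, and the optimal strategies of $p_1$ are exactly the safe ones.

## Solving the Gadget

In this section, we specify the two algorithms that we analyze. Both use exact arithmetic and no sampling.

### Plain CFR+

Each set $K$ stores a regret vector $R_K\ge0$, initially zero. It plays $\sigma_K=R_K/\|R_K\|_1$, or the uniform distribution if $R_K=0$. Let $g_K$ be the vector of counterfactual action values of the acting player, weighted as usual by the reach of chance and the other player. An update sets

$$r_K=g_K-(\sigma_K\cdot g_K)\mathbf 1,\qquad R_K\leftarrow\max(R_K+r_K,\,0),$$

with the maximum taken coordinatewise.

In iteration $t=1,2,\dots$, player $p_1$ updates all his sets at the profile $(x_t,z_t)$ and obtains $x_{t+1}$. Then $p_2$ updates at $(x_{t+1},z_t)$ and obtains $z_{t+1}$. The **follow probability** is $f_t=\sum_I p_Iq_{I,t}$.

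The **average strategy** $\bar x_T$ averages the realization plans of $x_{t+1}$, for $t=1,\dots,T$, with weights $t^k$. The exponent $k\ge0$ is fixed, and the usual choice is $k=1$.

### CFR+ with a Regret Floor

Fix $\varepsilon>0$ and $0\le\gamma<1$, and let $\varepsilon_t=\varepsilon t^\gamma$. At each root set we start from $R_I=(\varepsilon,\varepsilon)$, and in iteration $t$ we update

$$R_I\leftarrow\max(R_I+r_I,\,\varepsilon_t).$$

All other sets are updated as before. The constant floor is not our invention. It is a numerical safeguard against division by zero and, as we recall, appears in the gadget of the public DeepStack-Leduc code.

### Discussion

All counterfactual values of $p_1$ carry a factor $q_I$, so he learns only while the opponent follows. The opponent's inner sets carry no such factor. They keep searching for weaknesses even while he terminates, and they can make him follow again after a long pause. It is therefore not obvious that plain CFR+ ever settles. With a floor, the opponent always follows with some probability, and the outcome depends on how these probabilities compare across root sets.

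## Our Results

We first bound the total follow probability of plain CFR+ and deduce finite termination. We then define the square-root refinement, show that a floor selects it, and describe its properties.

### Finite Termination

**Theorem 1.** *If $\mu>0$, plain CFR+ on the re-solving gadget satisfies*

$$\sum_{t=1}^\infty f_t\le\frac{61\,N^2A}{\mu^2}.$$

A max-margin strategy would earn at least $\mu$ per unit of follow probability. The regrets of $p_1$ grow only like the square root of the total follow probability, and alternation transfers this bound to the opponent's root sets. The proof is in Appendix B.

**Theorem 2.** *If $\mu>0$, there are a safe strategy $x^\infty$ and a finite $t_0$ such that plain CFR+ has $f_t=0$ and $x_t=x^\infty$ for all $t\ge t_0$.*

Theorem 1 implies that $x_t$ converges. Near the limit, the dynamics have an energy that cannot decay to zero gradually, so the limit must be reached exactly. The proof is also in Appendix B.

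It follows that $m_I(\bar x_T)=m_I(x^\infty)+O(T^{-k-1})$. With the usual weights and $\mu>0$, the guarantee on the margin of the average strategy therefore improves from $-O(T^{-1/2})$ to $-O(T^{-2})$, with a constant that depends on the instance.

Termination can be recognized with one best response computation: if $f_t=0$ and $x_t$ is safe, no regret for following can become positive again. The proofs of Theorems 1 and 2 do not use the origin of the values $c_I$. They also cover estimated values in $[0,1]$, provided that $\mu>0$.

### The Square-Root Refinement

For $b\ge0$, let $W(b)=\sum_I\sqrt{b_I}$. This is the $\alpha$-fair welfare function with $\alpha=1/2$ (Mo and Walrand 2000). Consider the problem

$$\max_{b,\,x}\ W(b)\qquad\text{subject to}\qquad 0\le b_I\le M_I(x)\quad\text{for all } I.$$

The feasible vectors $b$ form a compact convex set, on which $W$ is strictly concave. Hence the optimal $b$ is unique. Since $W$ is strictly increasing, every $x$ with $M(x)\ge b$ has $M(x)=b$ at the optimum.

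**Definition 2.** *We denote the optimal $b$ by $M^\circ$ and put $m_I^\circ=M_I^\circ/p_I$. A **square-root refinement** is a strategy $x$ with $M(x)=M^\circ$.*

**Theorem 3.** *Run CFR+ with the floor $\varepsilon t^\gamma$, where $\varepsilon>0$. Assume either that $0<\gamma<1$, or that $\gamma=0$ and $\mu>0$. Then, for every averaging exponent $k\ge0$ and every root set $I$,*

$$\lim_{T\to\infty}m_I(\bar x_T)=m_I^\circ .$$

To see informally where the square root comes from, take a constant floor and a root set with a steady margin $M_I>0$. The regret for following stays at $\varepsilon$. If $\tau$ is the regret for terminating, then $q_I\approx\varepsilon/\tau$, and $\tau$ grows by $q_IM_I$ per iteration. This gives $\tau^2\approx2\varepsilon M_It$, so $q_I$ is proportional to $1/\sqrt{M_I}$. These weights form the gradient of $W$, up to a common factor. The formal proof is in Appendix C.

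**Proposition 4.** *The vector $m^\circ$ is Pareto optimal among the margin vectors of all refinements. For every safe $x$ and every $I$,*

$$m_I^\circ\ge\frac{p_I}{n}\,m_I(x)^2 .$$

*In particular, if all $p_I=1/n$, a square-root refinement has margin at least $\mu^2/n^2$.*

*Proof.* Pareto optimality was noted above. The vectors $(1-s)M^\circ+sM(x)$ are feasible for $s\in[0,1]$, so the right derivative of $W$ along this segment is non-positive at $s=0$. If $M_I^\circ=0<M_I(x)$ for some $I$, that derivative is $+\infty$, which is impossible. Therefore

$$\sum_{I:\,M_I^\circ>0}\frac{M_I(x)}{\sqrt{M_I^\circ}}\le W(M^\circ)\le\sqrt n,$$

where the last step uses $\sum_IM_I^\circ\le1$. All terms are non-negative, so $M_I^\circ\ge M_I(x)^2/n$ for every $I$. ∎

A single root set whose value cannot be lowered makes $\mu=0$. The original strategy is then a solution of the max-margin problem. Re-solving with a growing floor still lowers, in the limit, every value that can be lowered safely.

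## Examples

**Theorem 2 needs a positive margin.** There are two equally likely root sets, heads and tails. Player $p_1$ guesses which one holds, and $p_2$ receives 1 for a wrong guess and 0 otherwise. The original strategy $x^o$ guesses heads with probability $1/3$. It is the only safe strategy, and $\mu=0$.

Suppose that plain CFR+ has $x_t\ne x^o=x_{t+1}$. Since $p_1$ moved, his two guesses have different values against $z_t$. Against $x^o$, the opponent's instantaneous regrets vanish, so $z_{t+1}=z_t$. As $x^o$ is fully mixed, $p_1$ moves again. Because $x_1\ne x^o$, the current strategy is never safe in two consecutive iterations.

**Plain CFR+ can stop at any fraction of the optimum.** There is one root set. Player $p_1$ chooses a row, and $p_2$ chooses a column without seeing it. For $0\le\eta\le1/5$, the utilities of $p_2$ are as follows.

| | left | right |
|---|---|---|
| $a$ | $1-\eta$ | $0$ |
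| $b$ | $4/5$ | $4/5$ |
| original | $1$ | $1$ |

Here $c_I=1$, and $\mu=1/5$ is attained by $b$. Against the initial uniform strategy, the rows concede $(1-\eta)/2$, $4/5$ and $1$. Their mean is below $4/5$, so only $a$ receives positive regret and $x_2=a$. The opponent's first update gives $q_2=0$. Since $a$ is safe, he never follows again.

The final margin is $\eta$, which can be anywhere in $[0,\mu]$. With any positive floor, Theorem 3 gives the limit $1/5$.

**The bound $\mu^2/n^2$ is tight up to a constant factor.** There are $n\ge2$ equally likely root sets, which $p_1$ cannot distinguish. His original action concedes 1 everywhere. Action $a$ lowers this by $\eta\in(0,1]$ at the first root set only. Action $b$ lowers it by 1 at all the other root sets only.

Playing $a$ with probability $\lambda$ and $b$ otherwise gives the margins $\eta\lambda$ and $1-\lambda$. Hence $\mu=\eta/(1+\eta)$. The square-root refinement maximizes $\sqrt{\eta\lambda}+(n-1)\sqrt{1-\lambda}$, which gives $\lambda=\eta/(\eta+(n-1)^2)$. Its margin is

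$$\frac{\eta^2}{\eta+(n-1)^2}\le\frac{16\mu^2}{n^2}.$$

## Conclusion

We have described what CFR+ does with the freedom that the re-solving gadget leaves to it. When a positive margin is attainable, the plain algorithm stops at an exactly safe refinement, with no guaranteed improvement. A constant regret floor then leads instead to the square-root margins, and a growing floor does so in every subgame.

Only Theorem 1 gives a finite-time bound. We do not bound the stopping time in Theorem 2 or the rate in Theorem 3, and with a very small floor the limit may lie far beyond practical iteration counts. In particular, we do not predict the value of 8.79 chips observed in poker. It also remains open whether plain CFR+ stops at a strictly positive margin for almost every choice of payoffs with $\mu>0$.

## Appendix A: Basic Inequalities

For $\varepsilon=0$, the following lemma restates facts credited in Previous Work. We prove it in the form that we need.

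**Lemma 5.** *Let $R\ge0$ have strategy $\sigma$, let $\sigma\cdot r=0$, and let $\varepsilon\ge0$. Let $R'=\max(R+r,\varepsilon)$ have strategy $\sigma'$. Define the **clipping** $\nu=R'-R-r$, the **gain** $\delta=(\sigma'-\sigma)\cdot r=\sigma'\cdot r$, and $D=\|r\|^2-\|\nu\|^2$.*

*(a) $\|R'\|\ge\|R\|$ and $\|R'\|^2-\|R\|^2=2\varepsilon\|\nu\|_1+D$.*

*(b) If $R\ge\varepsilon\mathbf 1$, then $\delta\ge0$ and $\|R'-R\|^2\le\|R'\|_1\delta\le D\le2\|R'\|_1\delta$.*

*(c) If $\varepsilon=0$, then $\dfrac{\delta}{2\|\sigma'\|}\le\|R'\|-\|R\|\le\dfrac{2\delta}{\|\sigma'\|}$.*

*Proof.* We have $R\cdot r=0$, $\nu\ge0$ and $R'\cdot\nu=\varepsilon\|\nu\|_1$. Thus $R'\cdot R\ge\|R\|^2$, which gives $\|R'\|\ge\|R\|$. Expanding $\|R'-\nu\|^2=\|R+r\|^2$ completes (a).

If $R'=0$, then $R=0$, $\sigma'=\sigma$ and $\delta=D=0$, so assume $R'\ne0$. Let $\Delta=R'-R$. Under the hypothesis of (b), each $\Delta(a)$ lies between $0$ and $r(a)$, so $\|\Delta\|^2\le\Delta\cdot r$. Moreover, $\Delta\cdot r=\|R'\|_1\delta$ and $D=2\Delta\cdot r-\|\Delta\|^2$. This proves (b).

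For (c), divide the bounds on $D$ by $\|R'\|+\|R\|$, which lies between $\|R'\|$ and $2\|R'\|$, and use $\|R'\|=\|R'\|_1\|\sigma'\|$. ∎

We also use the regret decomposition behind CFR (Zinkevich et al. 2007). Fix one player's strategy, and let $\sigma,\hat\sigma$ be strategies of the other player, whose utility is $u$. Let $\pi^{\hat\sigma}(K)$ be his own contribution to the probability of reaching $K$. If the $r_K$ are computed under $\sigma$, then

$$u(\hat\sigma)-u(\sigma)=\sum_K\pi^{\hat\sigma}(K)\;\hat\sigma_K\cdot r_K. \tag{1}$$

The same holds for the counterfactual value $v_K=\sigma_K\cdot g_K$ of a set, or for that of an action, with the sum and the reach restricted to its subtree. All versions follow by unrolling

$$v_K(\hat\sigma)-v_K(\sigma)=\hat\sigma_K\cdot r_K+\sum_a\hat\sigma_K(a)\sum_{K'}\big(v_{K'}(\hat\sigma)-v_{K'}(\sigma)\big),$$

where $K'$ ranges over the player's sets that directly follow action $a$ at $K$.

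From now on, $R_{K,t}$ and $\sigma_{K,t}$ refer to the start of iteration $t$, while $r_{K,t}$, $\nu_{K,t}$, $\delta_{K,t}$ and $D_{K,t}$ refer to its update. All entries of $r_{K,t}$ lie in $[-1,1]$. For a set $J$ of $p_1$ they lie in $[-f_t,f_t]$, because $J$ is reached only if the opponent follows.

At a root set, write $R_I=(\phi_I,\tau_I)$ for the regrets of following and terminating, and $\nu_I=(\nu_I^\phi,\nu_I^\tau)$. With $M_{I,t}=M_I(x_{t+1},y_t)$, the update is

$$\phi_{I,t+1}=\phi_{I,t}-(1-q_{I,t})M_{I,t}+\nu^\phi_{I,t},\qquad \tau_{I,t+1}=\tau_{I,t}+q_{I,t}M_{I,t}+\nu^\tau_{I,t}. \tag{2}$$

**Lemma 6.** *Let $Q_T=\sum_{t\le T}f_t$ and $B_T=\sum_J\|R_{J,T+1}\|$. With or without a floor, the following hold.*

*(a) $B_T\le N\sqrt{AQ_T}$.*

*(b) For every strategy $x$,*

$$\sum_{t\le T}\sum_I\big(q_{I,t}M_I(x)+\nu^\tau_{I,t}\big)\le\sum_I\|R_{I,T+1}\|+B_T.$$

*(c) $\sum_{t\le T}\sum_I\delta_{I,t}\le2B_T+2$.*

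*Proof.* Lemma 5(a) gives $\|R_{J,T+1}\|^2\le\sum_t\|r_{J,t}\|^2\le A\sum_tf_t^2\le AQ_T$, which proves (a).

By (1), the gain of $p_1$ in iteration $t$ is

$$U(x_{t+1},z_t)-U(x_t,z_t)=\sum_J\pi^{x_{t+1}}(J)\,\delta_{J,t}\ge0. \tag{3}$$

Since $\sum_{t\le T}r_{J,t}\le R_{J,T+1}$, equations (1) and (3) give

$$\sum_{t\le T}U(x,z_t)\le B_T+\sum_{t\le T}U(x_t,z_t)\le B_T+\sum_{t\le T}U(x_{t+1},z_t).$$

On the left, $U(x,z_t)\ge\sum_Iq_{I,t}M_I(x)$. By (2), the last sum is at most $\sum_I(\tau_{I,T+1}-\sum_t\nu^\tau_{I,t})$. This proves (b).

By Lemma 5(c), the gains (3) sum to at most $2B_T$. Telescoping $U$ shows that the opponent's gains $U(x_{t+1},z_t)-U(x_{t+1},z_{t+1})$ sum to at most $2B_T+2$. By (1), each of these equals $\sum_I\delta_{I,t}$ plus non-negative terms from the inner sets. This proves (c). ∎

## Appendix B: Proofs for Plain CFR+

### Proof of Theorem 1

A root set has two actions, so $\|\sigma_I\|\ge1/\sqrt2$. Lemmas 5(c) and 6(c) give $\sum_I\|R_{I,T+1}\|\le2\sqrt2\,(2B_T+2)$. Applying Lemma 6(b) to a max-margin strategy, we obtain

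$$\mu Q_T\le7B_T+6\le7N\sqrt{AQ_T}+6\le\frac{\mu Q_T}{2}+\frac{49N^2A}{2\mu}+6.$$

Hence $Q_T\le49N^2A/\mu^2+12/\mu\le61N^2A/\mu^2$ for every $T$. ∎

### Proof of Theorem 2

Constants may depend on the instance, and all estimates are for sufficiently large $t$.

Call a set *idle* if its regret vector is always zero. An idle set always plays uniformly, and $r\le0$ together with $\sigma\cdot r=0$ forces $r=0$. At any other set, Lemma 5(a) keeps $\|R_{K,t}\|$ away from zero from some time on. In both cases,

$$\|\sigma_{K,t+1}-\sigma_{K,t}\|=O(\|R_{K,t+1}-R_{K,t}\|).$$

By Theorem 1, $q_{I,t}\to0$, so no root set is idle.

**Step 1: the strategy of $p_1$ converges.** We have $\|R_{J,t+1}-R_{J,t}\|\le\sqrt A\,f_t$, which is summable. Thus $R_{J,t}$ converges, and

$$\|\sigma_{J,t+1}-\sigma_{J,t}\|=O(f_t),\qquad\delta_{J,t}=O(f_t^2).$$

Let $\sigma_J^\infty=\lim_t\sigma_{J,t}$, let $x^\infty$ be the resulting strategy, and let $\pi_J^\infty=\pi^{x^\infty}(J)$. Put

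$$d_t=\sum_{J:\ \pi_J^\infty>0}\|\sigma_{J,t}-\sigma_J^\infty\|.$$

Then $d_t\to0$ and $d_{t+1}\le d_t+O(f_t)$.

The realization plans of $x_t$ and $x^\infty$ differ by at most $d_t$ in each coordinate. This is clear for a sequence whose sets all have $\pi_J^\infty>0$. Any other sequence contains an action of limit probability zero at a set with $\pi_J^\infty>0$, and $x_t$ gives that action probability at most $d_t$. Consequently, replacing $x_t$ by $x^\infty$ changes every counterfactual value of $p_2$ by $O(d_t)$.

**Step 2: the opponent eventually best responds to the limit.** Let $K$ be any set of $p_2$. By (1), the non-negativity of gains, and Step 1,

$$\delta_{K,t}\le v_K(x_{t+1},z_{t+1})-v_K(x_{t+1},z_t)=v_K(x_{t+1},z_{t+1})-v_K(x_t,z_t)+O(f_t).$$

So $\sum_t\delta_{K,t}<\infty$, and $\|R_{K,t}\|$ is bounded by Lemma 5(c). Parts (a) and (b) of that lemma give $\sum_t\|R_{K,t+1}-R_{K,t}\|^2<\infty$. Positive entries of $r_{K,t}$ are never clipped, so

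$$\max_a g_{K,t}(a)-\sigma_{K,t}\cdot g_{K,t}\to0 .$$

Let $g_K^*$ be the action values against $x^\infty$ when $p_2$ continues optimally at all later sets. Induction from the leaves now gives $g_{K,t}\to g_K^*$. Call an action *optimal* if it maximizes $g_K^*$.

For a non-optimal action, $r_{K,t}(a)$ has a negative limit. Its set is therefore not idle, and its regret is zero from some time on. Hence $z_t$ eventually uses only optimal actions, and the action values at $(x^\infty,z_t)$ are then exactly $g_K^*$.

Since $q_{I,t}\to0$, terminating is optimal at every root set. This means that $x^\infty$ is safe and that

$$U(x^\infty,z_t)=0. \tag{4}$$

For optimal actions we also obtain $r_{K,t}(a)=O(d_{t+1})$, while the other regrets stay at zero. Thus $\sigma_{K,t+1}-\sigma_{K,t}$ is $O(d_{t+1})$ and is supported on optimal actions, which gives $\delta_{K,t}=O(d_{t+1}^2)$. Under $z_{t+1}$, the opponent's own reach of an inner set is $O(f_{t+1})$. By (1),

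$$U(x_{t+1},z_t)-U(x_{t+1},z_{t+1})=\sum_I\delta_{I,t}+O(f_{t+1}d_{t+1}^2). \tag{5}$$

Since $\delta_{I,t}=(q_{I,t}-q_{I,t+1})M_{I,t}$, we can also write this as

$$U(x_{t+1},z_{t+1})=\sum_Iq_{I,t+1}M_{I,t}+O(f_{t+1}d_{t+1}^2). \tag{6}$$

**Step 3: an almost monotone energy.** Define

$$e_t=\sum_J\pi_J^\infty\big(\|\sigma_J^\infty\|\,\|R_{J,t}\|-\sigma_J^\infty\cdot R_{J,t}\big),\qquad h_t=\sum_I\big(\|R_{I,t}\|-\tau_{I,t}\big),$$

$$V_t=e_t+h_t+\tfrac12U(x_t,z_t).$$

At a non-idle set $J$, the regrets in the support of $\sigma_J^\infty$ have positive limits, so they are eventually never clipped. Thus $\sigma_J^\infty\cdot(R_{J,t+1}-R_{J,t})=\sigma_J^\infty\cdot r_{J,t}$, and this is trivially true at idle sets as well. Lemma 5(c), together with (1) and (4), gives

$$e_{t+1}-e_t\ge\frac12\sum_J\pi_J^\infty\frac{\|\sigma_J^\infty\|}{\|\sigma_{J,t+1}\|}\,\delta_{J,t}+U(x_t,z_t).$$

Inside the sum, the coefficient of $\delta_{J,t}$ equals $\pi^{x_{t+1}}(J)+O(d_{t+1})$, whether or not $\pi_J^\infty$ is zero. By (3),

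$$e_{t+1}-e_t\ge\tfrac12U(x_t,z_t)+\tfrac12U(x_{t+1},z_t)-O(d_{t+1}f_t^2).$$

The regrets $\tau_I$ are also eventually positive and unclipped, so by (2) their sum increases by $U(x_{t+1},z_t)$. Lemma 5(c) and (5) give

$$h_{t+1}-h_t\ge\tfrac12\sum_I\delta_{I,t}-U(x_{t+1},z_t)\ge-\tfrac12U(x_{t+1},z_t)-\tfrac12U(x_{t+1},z_{t+1})-O(f_{t+1}d_{t+1}^2).$$

We add the two estimates and use $d_{t+1}\le d_t+O(f_t)$ to obtain

$$V_{t+1}\ge V_t-O\big((f_t+f_{t+1})(d_t^2+f_t^2)\big). \tag{7}$$

**Step 4: the energy is comparable to $d_t^2+f_t^2$.** For a non-idle $J$, the bracket in $e_t$ equals $\|\sigma_J^\infty\|\,\|R_{J,t}\|(1-\cos\theta)$, where $\theta$ is the angle between $\sigma_{J,t}$ and $\sigma_J^\infty$. On a probability simplex, angle and distance are comparable, so $e_t=\Theta(d_t^2)$. Also,

$$h_t=\sum_I\frac{\phi_{I,t}^2}{\|R_{I,t}\|+\tau_{I,t}}=\Theta(f_t^2).$$

By (4), $U(x_t,z_t)=O(d_tf_t)$. Therefore $V_t=O(d_t^2+f_t^2)$, and for some constants $c,C>0$,

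$$V_t\ge c\,(d_t^2+f_t^2)-C\,d_tf_t. \tag{8}$$

We need a second lower bound, because $C$ may be large. Fix $I$ and omit it from the notation. If $\phi_{t+1}>0$, then $\nu_t^\phi=0$, and (2) gives $M_t\ge-\phi_{t+1}/(1-q_t)$. Moreover,

$$\|R_{t+1}\|-\tau_{t+1}\ge\frac{\phi_{t+1}^2}{2\|R_{t+1}\|_1}=\tfrac12q_{t+1}\phi_{t+1}.$$

Together these give

$$\|R_{t+1}\|-\tau_{t+1}+\tfrac12q_{t+1}M_t\ge-\frac{q_t\,q_{t+1}\phi_{t+1}}{2(1-q_t)}\ge-O(f_tf_{t+1}^2).$$

If $\phi_{t+1}=0$, the left side is zero. We sum over $I$, apply (6), and shift the time index. Since $f_t\to0$, the result is

$$V_t\ge e_t-o(1)\,(d_t^2+f_t^2). \tag{9}$$

Use (8) when $d_t\le cf_t/(2C)$, and (9) otherwise. In both cases $V_t=\Theta(d_t^2+f_t^2)$.

**Step 5: the energy vanishes.** By Step 4, $V_t\ge0$ and $V_t\to0$. By (7), there are $C'$ and $t_0$ such that for all $t\ge t_0$,

$$V_{t+1}\ge\big(1-C'(f_t+f_{t+1})\big)V_t,$$

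and every factor is at least $1/2$. Since $\sum_tf_t<\infty$, the infinite product of the factors is positive. A single positive $V_t$ with $t\ge t_0$ would thus contradict $V_t\to0$.

Hence $f_t=0$ for all $t\ge t_0$. The regrets of $p_1$ no longer change, and $x_t=x^\infty$. ∎

## Appendix C: Proof of Theorem 3

Constants may depend on the instance and on $\varepsilon$, $\gamma$ and $k$. Put

$$\Lambda_T=\sum_{t\le T}\varepsilon_t\sim\frac{\varepsilon T^{1+\gamma}}{1+\gamma},\qquad \rho_{I,T}=\|R_{I,T+1}\|,\qquad b_{I,T}=\frac{\rho_{I,T}^2}{2\Lambda_T}.$$

Since $\gamma<1$, we have $\varepsilon_T=o(\sqrt{\Lambda_T})$, and the floor rises by at most $\varepsilon$ per iteration. Hence $\nu_{I,t}$ and $D_{I,t}$ are bounded. Lemma 5(a) gives

$$\rho_{I,T}^2=2\varepsilon^2+2\sum_{t\le T}\varepsilon_t\|\nu_{I,t}\|_1+\sum_{t\le T}D_{I,t}. \tag{10}$$

In particular, $\rho_{I,T}=O(\sqrt{\Lambda_T})$, so the vectors $b_T$ are bounded.

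**Step 1: two negligible terms.** We claim that

$$B_T=o(\sqrt{\Lambda_T}),\qquad\sum_{t\le T}D_{I,t}=o(\Lambda_T). \tag{11}$$

If $\gamma>0$, this follows from $B_T=O(\sqrt T)$ and $D_{I,t}=O(1)$.

If $\gamma=0$ and $\mu>0$, apply Lemma 6(a) and (b) to a max-margin strategy. This gives $\mu Q_T=O(\sqrt T)$, and so $B_T=O(T^{1/4})$. The floor is constant, so Lemma 5(b) applies at the root sets. With Lemma 6(c), it yields

$$0\le\sum_{t\le T}D_{I,t}\le O(\sqrt T)\,(2B_T+2)=O(T^{3/4}).$$

This proves (11). The assumption $\mu>0$ is not used again.

**Step 2: the root regrets record the margins.** Let $s_t=\tau_{I,t}-\phi_{I,t}$. By (2),

$$\|\nu_{I,t}\|_1=M_{I,t}-(s_{t+1}-s_t)+2\nu^\tau_{I,t}.$$

Summation by parts gives $\sum_{t\le T}\varepsilon_t(s_{t+1}-s_t)=O(\varepsilon_T\sqrt{\Lambda_T})$. Lemma 6(b), applied to the original strategy, gives $\sum_{t\le T}\nu^\tau_{I,t}=O(\sqrt{\Lambda_T})$. Both terms therefore contribute $o(\Lambda_T)$ to (10). Using (11), we get

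$$b_{I,T}=\frac1{\Lambda_T}\sum_{t\le T}\varepsilon_tM_{I,t}+o(1). \tag{12}$$

**Step 3: the average strategy attains these margins.** At an inner set, $r_{K,t}\le R_{K,t+1}-R_{K,t}$, the regrets are non-negative, and $\|R_{K,T+1}\|=O(\sqrt T)$. Summation by parts gives $\sum_{t\le T}t^kr_{K,t}\le T^kR_{K,T+1}$. Applying (1) to the value of following at $I$, we find that for every $y$,

$$\sum_{t\le T}t^k\big(M_{I,t}-M_I(x_{t+1},y)\big)\le O(T^{k+1/2}),$$

uniformly in $y$. Therefore, for every $k\ge0$,

$$M_I(\bar x_T)\ge\frac{\sum_{t\le T}t^kM_{I,t}}{\sum_{t\le T}t^k}-O(T^{-1/2}). \tag{13}$$

Take $k=\gamma$ for the moment. Then (12) and (13) give $0\le b_T\le M(\bar x_T)+o(1)$. By compactness, every limit point of $b_T$ is feasible for the problem that defines $M^\circ$. With $W^\circ=W(M^\circ)$, we conclude that

$$W(b_T)\le W^\circ+o(1). \tag{14}$$

**Step 4: the regret bound of $p_1$ forces optimality.** Define $\beta_{I,t}>0$ by

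$$\varepsilon_t+\rho_{I,t}=\sqrt{2\Lambda_t\beta_{I,t}}.$$

The vectors $\beta_t$ are bounded and $\beta_t-b_t\to0$, so (14) also holds for $\beta_t$. Let $a_t=\varepsilon_t/\sqrt{2\Lambda_t}$, and note that $\sum_{t<T}a_t\sim\sqrt{2\Lambda_T}$. Since $\phi_{I,t+1}\ge\varepsilon_t$ and $\tau_{I,t+1}\le\rho_{I,t}$,

$$q_{I,t+1}\ge\frac{\varepsilon_t}{\varepsilon_t+\rho_{I,t}}=\frac{a_t}{\sqrt{\beta_{I,t}}}.$$

We apply Lemma 6(b) to a square-root refinement and use (11) and (14):

$$\sum_{t<T}a_t\sum_I\frac{M_I^\circ}{\sqrt{\beta_{I,t}}}\le\sqrt{2\Lambda_T}\,W(b_T)+B_T\le\big(W^\circ+o(1)\big)\sqrt{2\Lambda_T}.$$

On the other hand, for some constant $c>0$,

$$\sum_I\frac{M_I^\circ}{\sqrt{\beta_{I,t}}}=2W^\circ-W(\beta_t)+\sum_I\frac{\big(\sqrt{\beta_{I,t}}-\sqrt{M_I^\circ}\big)^2}{\sqrt{\beta_{I,t}}}\ge W^\circ-o(1)+c\,\|b_t-M^\circ\|^2 .$$

The inequality uses (14) for $\beta_t$, the boundedness of $\beta_t$, and $\beta_t-b_t\to0$. Comparing the two displays gives

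$$\sum_{t<T}a_t\,\|b_t-M^\circ\|^2=o\big(\sqrt{\Lambda_T}\big). \tag{15}$$

**Step 5: convergence of the whole sequence.** By Lemma 5(a), $\Lambda_tb_{I,t}$ is non-decreasing in $t$. Fix $\theta>0$. Because $\Lambda_t$ grows like a power of $t$, there is $\kappa\in(0,1/2)$ such that the following hold for large $t$.

- If $b_{I,t}\ge M_I^\circ+\theta$, then $b_{I,j}\ge M_I^\circ+\theta/2$ for all $t\le j\le(1+\kappa)t$.
- If $b_{I,t}\le M_I^\circ-\theta$, then $b_{I,j}\le M_I^\circ-\theta/2$ for all $(1-\kappa)t\le j\le t$.

On either interval, the weights $a_j$ sum to $\Omega(\sqrt{\Lambda_{2t}})$. By (15) with $T=2t$, neither case can occur for arbitrarily large $t$. Hence $b_t\to M^\circ$.

Equation (12) now says that $\sum_{t\le T}t^\gamma(M_{I,t}-M_I^\circ)=o(T^{1+\gamma})$. Summation by parts against $t^{k-\gamma}$ gives

$$\sum_{t\le T}t^k(M_{I,t}-M_I^\circ)=o(T^{1+k})$$

for every $k\ge0$. By (13), every limit point $x$ of $\bar x_T$ satisfies $M(x)\ge M^\circ$, and therefore $M(x)=M^\circ$. Thus $M(\bar x_T)\to M^\circ$. ∎
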